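\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{preview}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ \itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}

\title{A short proof that index policies are optimal in contact tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contact tracer who can investigate one person at a time must decide whom to investigate next. Meister and Kleinberg modeled this decision and showed, by a reduction to Weiss's theorem on branching bandits, that an efficiently computable ranking of the types of contacts gives an optimal policy. We prove their theorem from first principles in about a page. Each contact is assigned a lottery ticket by an explicit recursion, and one elementary inequality shows that a set of contacts is worth the expected value of its best ticket. The same recursion computes the ranking. It also gives short proofs of their results on the shape of the ranking, and removes two restrictions from one of them.
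\end{abstract}

\section{Introduction}\label{sec:intro}

During an outbreak, a contact tracer usually has more people to investigate than time allows. Reaching an infected person early makes treatment more effective, and it also reveals that person's own contacts, who join the waiting list. The value of an investigation therefore depends on the investigations it makes possible, and on how these compete with everyone already waiting. Can a ranking fixed in advance account for all of this?

Meister and Kleinberg~\cite{mk} formulated a model in which it can. Their main theorem says that each type of contact can be given an efficiently computable number, its \emph{index}, so that it is optimal always to choose a contact of highest index. Their proof identifies the model as a branching bandit, and takes both the optimality of the policy and its construction from Weiss~\cite{weiss}. That construction compares \emph{periods}: runs of random length in which a contact and some of its descendants are investigated under a partly built ranking.

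In this work we give a direct proof that assumes nothing from bandit theory. We replace each contact by a random number, its \emph{ticket}, defined from the tickets of its children. The expected best ticket on the waiting list serves as a potential. No investigation earns more than the drop in discounted potential, and an investigation of highest index earns exactly that much. Summing over time proves the theorem.

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier proofs and the ideas we take from them. Section~\ref{sec:example} works through an example, Section~\ref{sec:model} states the model, and Section~\ref{sec:overview} summarizes the results. The whole proof of the main theorem is in Section~\ref{sec:general}. Sections~\ref{sec:uni} and~\ref{sec:bi} apply it to particular models of infection, and Section~\ref{sec:discussion} lists some remaining questions. An appendix extends the proof to Weiss's setting.

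\subsection{Further Related Work}\label{sec:related}

Index policies go back to Gittins~\cite{gittins}. Whittle~\cite{whittle81} and Weiss~\cite{weiss} extended them to problems in which new options appear over time. The shortest earlier route to Weiss's theorem that we know is due to Tsitsiklis~\cite{tsitsiklis}, who proves the Gittins index theorem by an exchange argument and an induction on states, and indicates the extension to branching. Bertsimas and Ni\~no-Mora~\cite{bn} give a proof through conservation laws and linear programming duality. Keller and Oldale~\cite{ko} build on Whittle's method~\cite{whittle80}, which adds a retirement option and writes the value function as an integral of a product of derivatives. Choo et al.~\cite{choo} use their theorem for disease testing on a known forest, and compute the indices from the leaves up using piecewise linear functions. Our indices are the usual Gittins indices, our potential is Whittle's formula in probabilistic form, and our computation is of the same kind as that of Choo et al.

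The work closest to our argument concerns Pandora's box problems. Kleinberg, Waggoner, and Weyl~\cite{kww}, in the spirit of Weber's proof of the index theorem~\cite{weber}, replace a box by its value capped at its index. Bowers and Waggoner~\cite{bw} develop this for nested boxes. Zhang~\cite{zhang} treats undiscounted search on a tree known in advance, where the capped value of a node is the smaller of its index and the largest capped value of a child. Our tickets are a discounted version of that recursion for random trees. Zhang's proof bounds the payoff of any policy in terms of the box it finally claims, and then shows that the index policy both attains and maximizes the bound. We instead check a single step. We take this idea from Whittle and from Scully and Terenin~\cite[Appendix A]{st}, who prove optimality by dynamic programming with such surrogate values. Their proof concerns a fixed set of Markov chains, with indices defined through an optimal stopping problem for each chain.

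Our contribution is to join these two ideas so that each removes the longer part of the other's proof. The explicit recursion makes the stopping problems unnecessary, and the one-step check makes it unnecessary to analyze whole runs of a policy.

\section{Example}\label{sec:example}

We illustrate the method on the example of~\cite[Figure 2]{mk}. Two people, $x$ and $y$, are waiting, and benefit earned on step $t=0,1,2$ is multiplied by $2^{-t}$.
\begin{itemize}
\item $y$ is infected with probability $p_y$, is worth $1$ if infected, and has no contacts.
\item $x$ is infected with probability $1/2$ and is worth $1/2$ if infected. In that case, with probability $2/3$, querying $x$ reveals a contact $z$.
\item $z$ is infected with probability $3/4$, is worth $1$ if infected, and has no contacts.
\end{itemize}

Give $y$ the index $2p_y$ and $z$ the index $3/2$. Each holds a ticket that pays its index with probability $1/2$ and pays nothing otherwise. Querying $x$ uncovers a paying ticket with probability $\frac12\cdot\frac23\cdot\frac12=\frac16$. The index of $x$ is the sure payment $\lambda$ that is exactly as good as querying $x$ and then taking the better of $\lambda$ and the uncovered ticket:
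\[
\lambda=\tfrac14+\tfrac12\left(\tfrac16\max(\lambda,\tfrac32)+\tfrac56\lambda\right),
\qquad\text{so}\qquad \lambda=\tfrac9{14}.
\]
Thus $y$ should go first when $p_y>9/28$, and $x$ should go first when $p_y<9/28$.

The rule in Section~\ref{sec:general} gives $x$ a ticket that pays $9/14$ with probability $\frac12+\frac12\cdot\frac16=\frac7{12}$. The better of the tickets of $x$ and $y$ has expectation $132/192$ when $p_y=1/2$, and $97/192$ when $p_y=5/16$. These are the optimal benefits found in~\cite{mk} by listing all the orderings.

\section{Model}\label{sec:model}

We use the general model of~\cite[Section 8]{mk}, in its formulation by types.

\paragraph{Phase 1.}
An infection spreads during steps $-T,\dots,0$ and then stops. A person, or \emph{node}, exposed on step $-h$ has \emph{recency} $h$, and its \emph{children} are the people it exposes on later steps. Each node has one of $L$ \emph{types}, which records the recency and role of the node and of its parent. We number the types $1,\dots,L$ in nondecreasing order of recency, so a child always has a smaller type than its parent.

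\paragraph{Phase 2.}
The tracer holds a finite multiset $S_t$ of nodes with known types, called the \emph{frontier}. On each step $t\ge0$ with a nonempty frontier, the tracer removes one node and \emph{queries} it. Independently of the past, a queried node of type $i$ is infected with probability $p_i$. If it is infected, the tracer earns $b_i\delta^t$, where $b_i\in[0,1]$ and $\delta=e^{-\beta}\in(0,1)$, and a finite multiset of children drawn from a distribution $D_i$ joins the frontier. Otherwise nothing is earned or added. The numbers of children of different types may be unbounded and dependent.

Write $r_i=p_ib_i$, and let $Y_i$ be the random multiset revealed by the query, which is empty if the node is uninfected.

\paragraph{Defining the objective.}
A policy may use the whole history and may randomize. Let $R_t=r_i$ if it queries a node of type $i$ on step $t$, and $R_t=0$ if the frontier is empty. Its expected benefit is $\sum_{t\ge0}\delta^t\,\E R_t$, and it is \emph{optimal} if it maximizes this quantity for every $S_0$. An \emph{index policy} fixes a number for each type and always queries a node whose number is highest.

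\paragraph{Measuring efficiency.}
The parameters are real numbers, so we count arithmetic operations and comparisons. We access $D_i$ only through the generating function
\[
f_i(x_1,\dots,x_{i-1})=\E\prod_{j<i}x_j^{Y_{ij}},
\]
where $Y_{ij}$ is the number of nodes of type $j$ in $Y_i$. If $D_i$ is given by a table of probabilities, or by one table for each step of Phase 1, then evaluating $f_i$ takes polynomially many operations in the size of the tables.

\section{Overview of results}\label{sec:overview}

\paragraph{1) Constructing optimal policies.}
Our main result is a short proof of~\cite[Theorem 8.1]{mk}.

\begin{preview}{thm:main}
Every instance of the general model has an optimal index policy. Its indices can be computed with $O(L^2)$ evaluations of the functions $f_i$ and $O(L^2)$ further operations.
\end{preview}

\paragraph{2) Analyzing optimal policies.}
Meister and Kleinberg also describe the optimal ranking in three special cases, called the basic, univariate, and bivariate models. We recover their Theorems 5.1, 6.1, 7.1, and 7.2 from the equation that defines the indices. The last of these was proved for Bernoulli numbers of contacts and recencies at most $2$. Theorem~\ref{thm:recency} needs neither restriction.

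\subsection{Summary of techniques}

The proof consists of a definition, an inequality in one real variable (Lemma~\ref{lem:ticket}), and a telescoping sum. The definition is also the algorithm.

For comparison, consider what the argument of Tsitsiklis requires here. One starts from the existence of an optimal policy and shows by an exchange that a type of greatest reward rate can be given top priority. One then absorbs that type into the others and repeats. Absorption changes the rewards and the distributions of children, and it makes durations random, so the induction has to be carried out in a larger, semi-Markov model. An efficient construction then requires computing the parameters of these reduced instances. The proof below has no counterpart to these steps: it never modifies a policy or an instance, and it uses no random times. Branching needs no separate treatment, because a maximum of maxima is again a maximum.

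\section{General Model}\label{sec:general}

\subsection{Defining the optimal policy}\label{sec:define}

For $i=1,\dots,L$ in turn we define an index $\lambda_i\ge0$ and a random \emph{ticket} $K_i\in[0,\lambda_i]$. Given a multiset $S$ of nodes, let every node draw an independent copy of the ticket for its type. Write $W(S)$ for the largest ticket drawn, with $W(\emptyset)=0$.

Let $M_i=W(Y_i)$ be the best ticket among the children revealed by a query of type $i$. It involves only types smaller than $i$, so it is already defined, nonnegative, and bounded. Put
\begin{equation}\label{eq:g}
g_i(z)=r_i+\delta\,\E\max(z,M_i),\qquad z\ge0.
\end{equation}
The function $g_i$ maps $[0,\infty)$ to itself with Lipschitz constant $\delta<1$. It therefore has a unique fixed point, which we take as $\lambda_i$, and
\begin{equation}\label{eq:sign}
g_i(z)-z\ \text{ has the same sign as }\ \lambda_i-z.
\end{equation}
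Finally, using an independent coin, let
\begin{equation}\label{eq:K}
K_i=\begin{cases}
\lambda_i&\text{with probability }1-\delta,\\
\min(\lambda_i,M_i)&\text{with probability }\delta.
\end{cases}
\end{equation}
The tracer never draws or observes tickets. Only their distributions are used.

\subsection{Analyzing the optimal policy}

\begin{theorem}\label{thm:main}
Every instance of the general model has an optimal index policy. Its indices can be computed with $O(L^2)$ evaluations of the functions $f_i$ and $O(L^2)$ further operations.
\end{theorem}

\begin{proof}
\emph{Optimality.} Let $V(S)=\E W(S)$, so that $0\le V\le\max_i\lambda_i$. Suppose a node $v$ of type $i$ is queried from the frontier $S$, which then becomes $S-v+Y_i$. Let $X=W(S-v)$ be the best ticket of the other nodes, drawn independently of $K_i$ and $M_i$. Conditioning on $X$ and applying Lemma~\ref{lem:ticket} below with $z=X$ gives
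\begin{equation}\label{eq:step}
V(S)=\E\max(X,K_i)\ \ge\ r_i+\delta\,\E\max(X,M_i)=r_i+\delta\,\E V(S-v+Y_i).
\end{equation}
If $v$ has the highest index in $S$, then $X\le\lambda_i$, because no ticket exceeds its own index. In that case the lemma gives equality.

Hence every policy satisfies $\E R_t\le\E V(S_t)-\delta\,\E V(S_{t+1})$, where an empty frontier contributes zero to both sides. Multiply by $\delta^t$ and sum. Since $V$ is bounded, the sum telescopes to
\[
\sum_{t\ge0}\delta^t\,\E R_t\le V(S_0).
\]
Equality holds for any policy that always queries a node of highest index, however it breaks ties. Such a policy is therefore optimal.

\emph{Efficiency.} By induction, $M_i$ takes values in $\{0,\lambda_1,\dots,\lambda_{i-1}\}$. For $z\ge0$, the definitions say that the distribution functions $G_i$ of $M_i$ and $F_i$ of $K_i$ are
\[
G_i(z)=f_i\bigl(F_1(z),\dots,F_{i-1}(z)\bigr),
\qquad
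F_i(z)=\begin{cases}\delta\,G_i(z)&\text{if }z<\lambda_i,\\ 1&\text{if }z\ge\lambda_i.\end{cases}
\]
Keep the values $0,\lambda_1,\dots,\lambda_{i-1}$ sorted, with the step functions $F_j$ tabulated at them. Then $i$ evaluations of $f_i$ determine $G_i$. The function $g_i$ is piecewise linear, starts at $r_i+\delta\,\E M_i$, and has slope $\delta G_i(z)$ to the right of $z$. One pass through its at most $i$ pieces finds $\lambda_i$. This pass and the update of the table take $O(i)$ operations, and summing over $i$ gives the bounds.
\end{proof}

It remains to prove the inequality used in~\eqref{eq:step}.

\begin{lemma}\label{lem:ticket}
For every $z\ge0$ we have $\E\max(z,K_i)\ge g_i(z)$, with equality if $z\le\lambda_i$.
\end{lemma}

\begin{proof}
Drop the subscript $i$. If $z>\lambda$, the left side is $z$, which exceeds $g(z)$ by~\eqref{eq:sign}. If $z\le\lambda$, then
\[
\max\bigl(z,\min(\lambda,M)\bigr)=\lambda+\max(z,M)-\max(\lambda,M),
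\]
since both sides equal $\lambda$ when $M\ge\lambda$ and both equal $\max(z,M)$ otherwise. So by~\eqref{eq:K},
\[
\E\max(z,K)=\lambda+\delta\,\E\bigl[\max(z,M)-\max(\lambda,M)\bigr]=\lambda+g(z)-g(\lambda)=g(z).\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The next two sections are applications.

\section{Basic and Univariate Models}\label{sec:uni}

In the \emph{univariate model} the type of a node is its recency $h\in\{0,\dots,T\}$. Its benefit is $b_h=\delta^h$, and it is infected with probability $p_h=p_Te^{-\alpha(T-h)}$, where $p_T\in(0,1]$ and $\alpha\ge0$. For each $j<h$, the number of children of recency $j$ of an infected node is an independent draw from a fixed distribution $D$. The \emph{basic model} is the case $\alpha=0$. An ordering of the recencies is \emph{interleaved} if each entry is the largest or the smallest of those not listed before it.

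\paragraph{Restating the index.}
For any type $i$ with $p_i>0$, let $N_i$ be the best ticket among the children of an \emph{infected} node of that type. Then $\E(M_i-z)^+=p_i\,\E(N_i-z)^+$ for $z\ge0$. By~\eqref{eq:sign}, the function
\begin{equation}\label{eq:phi}
\phi_i(z)=\frac{g_i(z)-z}{p_i}=b_i+\delta\,\E(N_i-z)^+-\frac{(1-\delta)z}{p_i}
\end{equation}
has the same sign as $\lambda_i-z$.

\begin{theorem}\label{thm:uni}
In the univariate model, some interleaved ordering defines an optimal policy. The ordering $0,1,\dots,T$ is optimal if $\alpha=0$, every policy is optimal if $\alpha=\beta$, and the ordering $T,\dots,1,0$ is optimal if $\alpha>\beta$.
\end{theorem}

\begin{proof}
Let $d_h=(1-e^{-\alpha})\lambda_h-r_h$, where $r_h=p_Te^{-\alpha T}e^{(\alpha-\beta)h}>0$. Lemma~\ref{lem:adjacent} below shows that $\lambda_{h+1}-\lambda_h$ has the same sign as $d_h$.

Suppose $\alpha\le\beta$, so that $r_h$ is nonincreasing. If $d_h\ge0$, then $\lambda_{h+1}\ge\lambda_h$, and so $d_{h+1}\ge d_h\ge0$. Thus once the indices stop decreasing, they never decrease again. On any interval of recencies the highest index is therefore attained at an end, and repeatedly removing such an end gives an interleaved ordering by index. If $\alpha=0$, every $d_h$ is negative and the indices decrease throughout. If $\alpha=\beta$, then $r_h$ is constant and $\lambda_0=r_0/(1-\delta)$. By induction every $d_h$ is zero, so all the indices are equal.

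Suppose $\alpha>\beta$. Since $\lambda_h=g_h(\lambda_h)\ge r_h+\delta\lambda_h$, we have $d_h>(1-\delta)\lambda_h-r_h\ge0$, and the indices increase throughout.
\end{proof}

\begin{lemma}\label{lem:adjacent}
For $0\le h<T$, the difference $\lambda_{h+1}-\lambda_h$ has the same sign as $(1-e^{-\alpha})\lambda_h-r_h$.
\end{lemma}

\begin{proof}
The children of an infected node of recency $h+1$ are distributed as those of an infected node of recency $h$, together with some children of recency $h$. The extra tickets are at most $\lambda_h$, so $\E(N_{h+1}-\lambda_h)^+=\E(N_h-\lambda_h)^+$. Using $\phi_h(\lambda_h)=0$ and $p_{h+1}=e^\alpha p_h$, we get
\[
\phi_{h+1}(\lambda_h)=\phi_{h+1}(\lambda_h)-\phi_h(\lambda_h)=\frac{1-\delta}{p_h}\Bigl((1-e^{-\alpha})\lambda_h-r_h\Bigr).\qedhere
\]
\end{proof}

\section{Bivariate Model}\label{sec:bi}

In the \emph{bivariate model} a type is a pair $(h,\Delta)\in\{0,\dots,T\}^2$, where the \emph{span} $\Delta$ is the parent's recency minus $h$. The benefit is $\delta^h$, and the probability of infection is $p(\Delta)=p_Te^{-\alpha\Delta}$. For each $j<h$, the number of children of type $(j,h-j)$ of an infected node is an independent draw from $D$. The distribution of their best ticket depends only on $h$, so we write it as $N_h$.

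\begin{theorem}\label{thm:span}
In the bivariate model, some optimal policy prefers smaller spans among nodes of equal recency.
\end{theorem}

\begin{proof}
In~\eqref{eq:phi} only the last term depends on $\Delta$, and it is nonincreasing in $\Delta$. Hence so is $\lambda_{h,\Delta}$. Break ties in favor of smaller spans.
\end{proof}

\begin{theorem}\label{thm:recency}
Fix any distribution $D$, any $p_T\in(0,1]$ and $\alpha\ge0$, and any $H\le T$. For all sufficiently large $\beta$, we have $\lambda_{0,\Delta}>\lambda_{1,\Delta}>\dots>\lambda_{H,\Delta}$ for every span $\Delta$. Thus, among nodes of equal span and recency at most $H$, it is optimal to query more recent nodes first. The threshold for $\beta$ depends only on $D,p_T,\alpha$, and $H$.
\end{theorem}

\begin{proof}
Let $q$ be the probability that a draw from $D$ is positive. If $q=0$, then $\lambda_{h,\Delta}=p(\Delta)\delta^h/(1-\delta)$. If $\alpha=0$, the indices are those of the basic model. In both cases the claim holds for every $\beta$. Otherwise take $\beta$ so large that
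\[
15\delta<q\,p(H)(1-e^{-\alpha}).
\]
All indices are at most $2$, by induction: $M_i\le2$ gives $g_i(2)\le1+2\delta\le2$. By~\eqref{eq:phi},
\[
\rho_{h,\Delta}:=\frac{(1-\delta)\lambda_{h,\Delta}}{\delta\,p(\Delta)}=\delta^{h-1}+\E(N_h-\lambda_{h,\Delta})^+,
\]
and it suffices to show that $\rho_{h,\Delta}$ strictly decreases in $h$. For $h\ge1$ we have $\rho_{h,\Delta}\le3<1/\delta=\rho_{0,\Delta}$. In particular, every index and ticket of positive recency is at most $6\delta$.

Let $h\ge1$. A child of type $(0,h)$ has ticket $p(h)/(1-\delta)$ with probability $1-\delta$, and ticket $0$ otherwise. The best ticket among such children therefore has mean between $q\,p(h)$ and $q\,p(h)/(1-\delta)\le q\,p(h)+2\delta$. The other children raise the maximum by at most $6\delta$. Setting $\ell_1=1+q\,p(1)$ and $\ell_h=q\,p(h)$ for $h\ge2$, we obtain
\[
\ell_h-6\delta\le\rho_{h,\Delta}\le\ell_h+9\delta.
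\]
For $1\le h<H$ we have $\ell_h-\ell_{h+1}\ge q\,p(H)(1-e^{-\alpha})>15\delta$, so $\rho_{h,\Delta}>\rho_{h+1,\Delta}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof gives a concrete reason why a fixed ranking suffices. From the point of view of one contact, the rest of the waiting list acts as a single random number, its best ticket. Querying the contact loses nothing as long as that number cannot exceed the contact's index.

Two questions remain. First, our threshold for $\beta$ in Theorem~\ref{thm:recency} grows with $H$, and it would be interesting to know whether one threshold works for all recencies. Second, the argument relies on a waiting contact staying unchanged apart from discounting. This fails when the infection continues to spread during tracing, and one may ask whether a similar potential gives approximate guarantees there.

\appendix
\section{Appendix: Branching Bandits}

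In contact tracing, every query takes one step and children have smaller types than their parents. Weiss's model assumes neither. Nothing above depends on this appendix, which shows that the proof of optimality does not need these two features.

There are still finitely many types, but $Y_i$ may now contain any of them. A query of type $i$ takes a random time $\mu_i\ge0$, jointly distributed with $Y_i$ and with a nonnegative reward. Let $r_i<\infty$ be the expected reward, discounted to the start of the query. Put $\Gamma_i=e^{-\beta\mu_i}$, assume that $\delta:=\max_i\E\Gamma_i<1$, and let $B=\max_i r_i/(1-\delta)$.

\begin{theorem}[Weiss]\label{thm:weiss}
Every such branching bandit has an optimal index policy.
\end{theorem}

\begin{proof}
Replace~\eqref{eq:g} by $g_i(z)=r_i+\E[\Gamma_i\max(z,M_i)]$. In~\eqref{eq:K}, choose the second case with probability $\Gamma_i$, conditionally on $(\Gamma_i,M_i)$.

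The definitions are now circular, so we read them as a map from $L$-tuples of ticket distributions to new $L$-tuples. Tickets in $[0,B]$ give $g_i(B)\le B$, so the new tickets also lie in $[0,B]$. The map preserves stochastic dominance, since under a coupling larger tickets give larger $M_i$, $g_i$, $\lambda_i$, and $K_i$. Distributions on $[0,B]$ form a complete lattice under stochastic dominance, with suprema given by pointwise infima of distribution functions. By Tarski's theorem~\cite{tarski}, an order-preserving map from a complete lattice to itself has a fixed point. Hence there are tickets satisfying all the definitions at once.

The proof of Lemma~\ref{lem:ticket} is unchanged, with $\Gamma_i$ inside the expectation in place of $\delta$. So~\eqref{eq:step} becomes
\[
V(S)\ge r_i+\E\bigl[\Gamma_i\,V(S-v+Y_i)\bigr],
\]
with equality when $v$ has the highest index. Weight the inequality for each query by the product of the factors $\Gamma$ of the earlier queries, and sum. The sum telescopes as before, and the expected remainder after $n$ queries is at most $\delta^nB$.
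\end{proof}

\paragraph{Computing the indices.}
With unit durations, the algorithm of Section~\ref{sec:general} approximates these indices with geometrically decreasing error. Form the instance with types $(i,m)$ for $1\le m\le n$, in which the children of $(i,m)$ receive the label $m-1$ and are discarded if $m=1$. The algorithm applies to this instance, which has $nL$ types, and we claim that $|\lambda_i-\lambda_{(i,n)}|\le\delta^nB/(1-\delta)$.

To see this, fix $z\in[0,B]$ and add to both instances a type that pays $(1-\delta)z$ and has one child of its own type. The constant $z$ is a valid ticket for it. By the proof of Theorem~\ref{thm:weiss}, $g_i(z)$ is the optimal benefit from one node of type $i$ and one node of the new type, when the former must be queried first. The same holds for $g_{(i,n)}(z)$. The two problems agree on the first $n$ queries, and later queries contribute between $0$ and $\delta^nB$. Thus $g_i$ and $g_{(i,n)}$ differ by at most $\delta^nB$ on $[0,B]$. Both have Lipschitz constant $\delta$, so their fixed points differ by at most $\delta^nB/(1-\delta)$.

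\end{document}
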